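# Computational limits of probability estimation from low-rank level sets

Claude

*Autonomous unpublished manuscript*

**Framework.** Lee's note [1], following [2], estimates a probability by fitting a weighted classifier of rank $r$ at each level and averaging the results. The papers [3, 4] developed this into a method for matrices and tensors. Its main attraction is that the error decays at a polynomial rate whose exponent does not depend on $r$. These guarantees concern global minimizers of nonconvex problems. We ask whether an efficient estimator can have the same property.

*Problem.* Let $\Theta\in[0,1]^{d\times\cdots\times d}$ be an array of order $K\ge2$, with entries indexed by $\omega\in[d]^K$. For $K=2$ this is the setting of [1] with $\boldsymbol X=e_ie_j^T$ and $p(\boldsymbol X)=\Theta_{ij}$. The rank of an array is the least number of outer products that sum to it. Put $\operatorname{sign}(z)=1$ for $z>0$ and $-1$ otherwise. The model of [3, 4] is

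$$\mathcal P_r=\{\Theta:\text{ for every level }\pi\text{ there is }\boldsymbol B\text{ with }\operatorname{rank}(\boldsymbol B)\le r\text{ and }\operatorname{sign}(\Theta-\pi)=\operatorname{sign}(\boldsymbol B)\}.$$

Unless stated otherwise, each entry is observed independently with probability $\rho$, and an observed entry gives one label $y_\omega\sim\text{Bernoulli}(\Theta_\omega)$. The risk is $\mathrm{Risk}(\hat\Theta,\Theta)=d^{-K}\mathbb E\|\hat\Theta-\Theta\|_F^2$.

A *box* is a set $A_1\times\cdots\times A_K$, and its sides are the numbers $|A_a|$. An estimator has *width* $v$ if each of its entries is a sum of functions, each depending only on the data in one box with sides at most $v$. The functions are arbitrary, and so is their number. Polynomials of degree $v$ have width $v$, and every estimator has width $d$.

*Results.* The answer is negative in two senses.

- For every $\epsilon>0$ there is a constant $r$ for which the minimax risk over estimators of width $v$ is $(1+\rho v^{K-1})^{-2/3}$, up to a factor $d^{\epsilon}$, for all $v$ and $\rho$ (Theorem 0.1). The rate is attained by exhaustive classification on separate boxes. This result is unconditional.
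- Assume that learning with errors (LWE) is exponentially hard. Then no polynomial-time estimator has risk $d^{-\epsilon}$ for fully observed matrices with $r=(\log\log d)^{O(1/\epsilon)}$, although risk $d^{-2/3+o(1)}$ is statistically possible. Polynomial hardness of LWE already excludes every bound of the form $\mathrm{poly}(r)\,d^{-c}$ (Theorem 0.2 and Corollary 1).

Below, $c$ and $C$ denote positive constants that do not depend on $d,v,\rho$. A lone $\pi$ is a level, while $2\pi$ is the usual constant.

**Lemma 1.** *Let $k\ge2$ be an integer. Let $t$ be a $\mathrm{Gamma}(k,1)$ variable multiplied by an independent random sign, and put*

$$h(z)=\mathbb Ee^{\mathrm itz}=\frac{\operatorname{Re}(1+\mathrm iz)^k}{(1+z^2)^k}.$$

*(a) For real $\alpha,\alpha'$, the function $\alpha+\alpha'h(z)$ has the sign of a polynomial in $z$ of degree at most $2k$.*

*(b) The density of $t$ is at most $1/2$, and $\mathbb P(|t|\le\tau)\le\tau^k$ for all $\tau>0$.*

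*(c) We have $|h|\le1$. If $z$ is centered normal with standard deviation at most $S$, where $S\ge1$, then $\mathbb Eh(z)^2\ge1/(12kS)$.*

*Proof.* The Gamma law has characteristic function $(1-\mathrm iz)^{-k}$, which gives the formula for $h$. Multiplying by $(1+z^2)^k$ gives (a). The Gamma density $g^{k-1}e^{-g}/(k-1)!$ is at most $\min(1,g^{k-1})$, which gives (b). Finally $|h(z)-1|\le\mathbb E|tz|=k|z|$. So $h(z)\ge1/2$ when $|z|\le1/(2k)$, an event of probability at least $1/(3kS)$. □

**Remark 1.** Both lower bounds rest on this function. By (a), its level sets are simple. By (b), it is a mixture of waves that puts very little weight on low frequencies. We will apply $h$ to a low-rank array with large entries. The result has level sets of low rank, but its entries are almost uncorrelated.

In Lemmas 2–5 we fix $K\ge2$, $\eta\in(0,1/3]$ and

$$k=\lceil(2K+1)/\eta\rceil,\qquad D=k+\lceil k/\eta\rceil,\qquad r_0=KD^{K-1},$$

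and take $d$ sufficiently large in terms of $K$ and $\eta$. A *slice* in mode $a$ is the set of entries with a given $a$-th index. The *width* of a set of entries is the largest number of slices that it meets in one mode.

**Lemma 2.** *There are $c_1,\dots,c_d\in\{0,\dots,\lfloor d^\eta\rfloor\}^D$ such that the vectors $c_{\omega,a}=\bigotimes_{a'\ne a}c_{\omega_{a'}}$ have the following property. For every set $S$ of at most $k$ entries in one slice of mode $a$, and all real $t_\omega$,*

$$\Big\|\sum_{\omega\in S}t_\omega c_{\omega,a}\Big\|_2\ge\max_{\omega\in S}|t_\omega|.\tag{1}$$

*Proof.* Draw the $c_i$ independently and uniformly from the grid, which has more than $d^{\eta D}$ points. Let $V$ be a subspace of dimension $k-1$. The open balls of radius $1/2$ around the grid points within distance $1$ of $V$ are disjoint. They lie in the product of a ball of radius $\sqrt D d^\eta+1$ in $V$ and a ball of radius $3/2$ in $V^\perp$. So there are at most $Cd^{\eta(k-1)}$ such points.

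The probability that some $c_i$ lies within distance $1$ of the span of $k-1$ others is therefore at most $Cd^{k}d^{\eta(k-1-D)}\le Cd^{-\eta}<1$. Fix a choice for which this does not happen.

Let $\omega\in S$. For each mode $a'\neq a$ there is a vector of norm at most $1$ that has inner product $1$ with $c_{\omega_{a'}}$ and is orthogonal to the other $c_i$ used by $S$ in that mode. The tensor product of these vectors has norm at most $1$, and its inner product with the sum in (1) is $t_\omega$. □

For a family $x=(x_{a,i})_{a\in[K],i\in[d]}$ of vectors in $\mathbb R^{D^{K-1}}$, define

$$Z(x)_\omega=\sum_{a=1}^K\langle x_{a,\omega_a},c_{\omega,a}\rangle.$$

Expanding the inner products shows that $\operatorname{rank}Z(x)\le r_0$.

**Lemma 3.** *Let the $x_{a,i}$ be independent $N(0,d^{4\eta}I)$ vectors. Then $\mathbb Eh(Z(x)_\omega)^2\ge cd^{-\eta(K+1)}$ for every $\omega$. For every nonempty set $H$ of width $u$,*

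$$0\le\mathbb E\prod_{\omega\in H}h(Z(x)_\omega)\le(2d^{-2K-1})^{u}.$$

*Proof.* The variable $Z(x)_\omega$ is centered normal with standard deviation at most $\sqrt{r_0}\,d^{\eta(K+1)}$. So the first claim follows from Lemma 1(c).

Let $(t_\omega)_{\omega\in H}$ be independent copies of $t$, and put $U_{a,i}=\sum_{\omega\in H:\,\omega_a=i}t_\omega c_{\omega,a}$. Integrating over $x$ first gives

$$\mathbb E\prod_{\omega\in H}h(Z(x)_\omega)=\mathbb E\exp\Big(\mathrm i\sum_{a,i}\langle x_{a,i},U_{a,i}\rangle\Big)=\mathbb E\prod_{a,i}\exp\big(-d^{4\eta}\|U_{a,i}\|_2^2/2\big).$$

All factors lie in $[0,1]$. Choose a mode $a$ in which $H$ meets $u$ slices, and keep only the $u$ corresponding factors. They are independent, because slices of one mode are disjoint.

Let $S$ be the part of $H$ in one of these slices, with index $i$. We claim that $\mathbb P(\|U_{a,i}\|_2\le\tau)\le\tau^k$. If $|S|<k$, this follows from (1) and Lemma 1(b). If $|S|\ge k$, condition on all but $k$ of the variables $t_\omega$. By (1), the values of the remaining variables for which $\|U_{a,i}\|_2\le\tau$ lie in a cube of side $2\tau$. Their joint density is at most $2^{-k}$, which proves the claim.

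Taking $\tau=d^{-\eta}$, each retained factor has mean at most $d^{-\eta k}+\exp(-d^{2\eta}/2)\le2d^{-2K-1}$. □

**Lemma 4.** *Let $v\in[d]$, let $1\le N\le2d^{(K-1)/3}$ be an integer, and put*

$$\Lambda=r_0N\lceil d^{\eta(K-1)}\rceil,\qquad\Delta=k+\big\lceil e(v+1)^{K-1}d^\eta/N\big\rceil.$$

*There is an array $P$ of rank at most $r_0$, with entries in $\{0,\dots,\Lambda-1\}$, such that the following holds for every $u\le v+1$. Each set $G_\ell=\{\omega:P_\omega=\ell\}$ has at most $K\Delta u$ entries in any box with sides at most $u$.*

*Proof.* Let $P=Z(b)$, where the coordinates of $b$ are independent and uniform on $\{0,\dots,N-1\}$. The rank and range of $P$ are as stated. Also $\Lambda\le d^K$ for large $d$.

Suppose a box violates the conclusion for $G_\ell$. Repeatedly delete from it a slice containing fewer than $\Delta$ remaining entries of $G_\ell$. There are at most $Ku$ deletions, so some entries of $G_\ell$ survive. We obtain a nonempty box, with sides at most $v+1$, in which every slice contains at least $\Delta$ entries of $G_\ell$. Call such a box dense.

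Fix $\ell$ and a box whose longest side is $u'\le v+1$, in mode $a$. Condition on the vectors $b_{a',i}$ with $a'\ne a$. The $u'$ slices in mode $a$ are then independent. By (1), any $k$ entries of the slice with index $i$ impose $k$ linearly independent equations on $b_{a,i}$. Hence they all belong to $G_\ell$ with probability at most $N^{-k}$.

The slice has $n_0\le(v+1)^{K-1}$ entries in the box. By Markov's inequality, at least $\Delta$ of them belong to $G_\ell$ with probability at most

$$\binom{n_0}{k}N^{-k}\Big/\binom\Delta k\le\Big(\frac{en_0}{N\Delta}\Big)^k\le d^{-2K-1}.$$

There are at most $d^{Ku'}$ boxes with longest side $u'$. So a dense box exists with probability at most $\Lambda\sum_{u'\ge1}d^{-(K+1)u'}\le2/d<1$. □

**Lemma 5.** *Let $P$ be as in Lemma 4 and let $x^{(0)},\dots,x^{(\Lambda-1)}$ be arbitrary. Define*

$$R_\omega=h\big(Z(x^{(P_\omega)})_\omega\big),\qquad\Theta^0=\frac14+\frac{P+1/2}{2\Lambda},\qquad\Theta=\Theta^0+\frac{R}{6\Lambda}.\tag{2}$$

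*Then $\Theta^0$ and $\Theta$ have entries in $[1/4,3/4]$. Both belong to $\mathcal P_r$ for $r=\binom{r_0+2k}{2k}+r_0+1$.*

*Proof.* The range is immediate, and $\Theta^0-\pi$ has rank at most $r_0+1$.

For each $\pi$ there is $\theta$ with $\operatorname{sign}(\Theta-\pi)=\operatorname{sign}(P+R/3-\theta)$. Let $\ell$ be an integer nearest to $\theta$. Where $P\ne\ell$, this sign equals $\operatorname{sign}(P-\ell)$. This finishes the proof if $P$ never equals $\ell$.

Where $P=\ell$, Lemma 1(a) shows that the sign is that of $Q(Z(x^{(\ell)}))$, for a polynomial $Q$ of degree at most $2k$ applied entrywise. Hence, for small $\zeta>0$,

$$\operatorname{sign}(\Theta-\pi)=\operatorname{sign}\big(P-\ell+\zeta Q(Z(x^{(\ell)}))\big).$$

Entrywise products of rank-one arrays have rank at most one. Expanding $Q$ therefore gives $\operatorname{rank}Q(Z(x^{(\ell)}))\le\binom{r_0+2k}{2k}$. □

**Proposition 1** (Prop. 4.1 in [5])**.** *Consider $s$ polynomials of degree at most $K\ge2$ in $n$ real variables, with coefficients in $\{0,1\}$. They realize at most $(sK)^{Cn}$ sign vectors, and these can be listed in time $(sK)^{Cn}$, where $C$ is an absolute constant.*

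We now describe the estimator for the upper bound. Fix a box with all sides equal to $v$, and let $\mathcal S$ be the set of sign patterns on it of arrays of rank at most $r$. By Proposition 1, $\mathcal S$ has at most $e^V$ elements and can be listed in time $e^V$, where $V=C_Krv\log(2v)\ge1$. For the levels $\pi_j=j/m$, put

$$\hat S_j\in\arg\max_{S\in\mathcal S}\sum_{\omega\text{ observed}}(y_\omega-\pi_j)S_\omega,\qquad\hat\Theta_\omega=\frac1m\sum_{j=1}^m\mathbb 1\{\hat S_{j,\omega}=1\}.\tag{3}$$

This is the aggregation scheme of [1] with the 0–1 loss.

**Lemma 6.** *Let $n=v^K$, $\tau=(V/\rho n)^{1/3}$ and $m=\lceil1/\tau\rceil$. For every $\Theta\in\mathcal P_r$, the mean squared error of (3) on the box is at most $C\tau^2$, where $C$ is an absolute constant.*

*Proof.* We may assume $\tau\le1$. Write $S_j=\operatorname{sign}(\Theta-\pi_j)$. For $S\in\mathcal S$, define

$$E_j(S)=\sum_\omega|\Theta_\omega-\pi_j|\,\mathbb 1\{S_\omega\ne S_{j,\omega}\}.$$

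Suppose entry $\omega$ is misclassified at exactly $q$ levels. Then $|\hat\Theta_\omega-\Theta_\omega|\le(q+1)/m$, and the distances from $\Theta_\omega$ to these levels sum to at least $q(q-2)/(4m)$. Since $(q+1)^2\le2q(q-2)+10$,

$$\frac1n\sum_\omega(\hat\Theta_\omega-\Theta_\omega)^2\le\frac{10}{m^2}+\frac8{mn}\sum_jE_j(\hat S_j).\tag{4}$$

Let $n_j$ be the number of entries with $|\Theta_\omega-\pi_j|\le1/m$, so that $\sum_jn_j\le3n$. A pattern $S$ with $E_j(S)=E>0$ differs from $S_j$ in at most $n_j+mE$ entries. Half the difference between the scores of $S_j$ and $S$ is a sum of independent terms in $[-1,1]$. It has mean $\rho E$ and variance at most $\rho(n_j+mE)$. By Bernstein's inequality, $S$ scores at least as well as $S_j$ with probability at most $\exp\{-\rho E^2/(2n_j+4mE)\}$.

A union bound gives, with probability at least $1-e^{-z}$,

$$E_j(\hat S_j)\le2\sqrt{n_j(V+z)/\rho}+8m(V+z)/\rho.$$

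Integrate over $z$ and apply the Cauchy–Schwarz inequality to the sum over $j$. The expectation of (4) is then at most $C(m^{-2}+\sqrt{\tau^3/m}+m\tau^3)\le C'\tau^2$. □

**Remark 2.** Lemma 6 needs no margin condition, but its ingredients are standard. Inequality (4) is a form of the reduction of Langford and Zadrozny [6], and counting sign patterns of low-rank matrices follows [7]. The new part of the next theorem is the lower bound.

**Theorem 0.1.** *Fix $K\ge2$ and $\epsilon\in(0,1)$. There are constants $C=C(K)$ and $d_0=d_0(K,\epsilon)$ with the following property. Assume that*

- *A.1 $\ r\ge\exp\{C\epsilon^{-1}\log(2/\epsilon)\}$ and $d\ge d_0$.*
- *A.2 Each entry is observed independently with probability $\rho\in(0,1]$, and an observed entry gives one binary label.*

*Then, for every $v\in[d]$,*

$$\frac{d^{-\epsilon}}{(1+\rho v^{K-1})^{2/3}}\ \le\ \inf_{\hat\Theta\text{ of width }v}\ \sup_{\Theta\in\mathcal P_r}\mathrm{Risk}(\hat\Theta,\Theta)\ \le\ \frac{C\,(r\log2v)^{2/3}}{(1+\rho v^{K-1})^{2/3}}.\tag{5}$$

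*The upper bound does not need A.1, and is attained in time $d^K\exp(Crv\log2v)$.*

*Proof.* For the upper bound, cover $[d]^K$ by $\lceil d/v\rceil^K\le(2d/v)^K$ boxes with sides $v$. Estimate each entry by applying (3) to one box that contains it. Now use Lemma 6 and the fact that the risk is at most $1$.

For the lower bound, take $\eta=\epsilon/(3K)$ and $N=\lceil(\rho v^{K-1})^{1/3}\rceil$. Fix $P$ from Lemma 4, and draw $x^{(0)},\dots,x^{(\Lambda-1)}$ independently as in Lemma 3. Define $\Theta^0$ and $\Theta=\Theta^0+\gamma R$ by (2), with $\gamma=1/(6\Lambda)$. Since $k=O(1/\epsilon)$ and $D=O(1/\epsilon^2)$, Lemma 5 and A.1 put both arrays in $\mathcal P_r$.

Write $\mathbb E_0$ for expectation under $\Theta^0$, and $\mathbb E_1$ for expectation over $\Theta$ and its data. We show that an estimator of width $v$ cannot do well under both.

*Step 1: removing the entry's own label.* Fix $\omega$. The datum at $\omega$ is $0$, $1$ or "missing". Select the symbol "missing" if $\rho\le1/2$, and the symbol $1$ otherwise. It has probability at least $1/8$ under every array considered. Let $\tilde\Theta_\omega$ be $\hat\Theta_\omega$ evaluated with this symbol in position $\omega$, and put $f=\tilde\Theta_\omega-\Theta^0_\omega$. By independence of the data given the array,

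$$\mathbb E_0f^2\le8\,\mathbb E_0(\hat\Theta_\omega-\Theta_\omega^0)^2,\qquad\mathbb E_1(f-\gamma R_\omega)^2\le8\,\mathbb E_1(\hat\Theta_\omega-\Theta_\omega)^2.\tag{6}$$

*Step 2: an orthogonal expansion.* For each entry $\nu$, let

$$\psi_\nu=\mathbb 1\{\nu\text{ observed}\}\,\frac{y_\nu-\Theta^0_\nu}{\Theta^0_\nu(1-\Theta^0_\nu)}.$$

Put $\psi_H=\prod_{\nu\in H}\psi_\nu$ and $\mu(H)=\mathbb E\prod_{\nu\in H}R_\nu$. The functions $\psi_H$ are orthogonal under $\mathbb E_0$, and

$$\gamma^2\mathbb E_0\psi_\nu^2\le\tfrac{16}3\rho\gamma^2\le w,\qquad\text{where }w=\rho/\Lambda^2.$$

Given $R$, the likelihood ratio of $\Theta$ to $\Theta^0$ is $\prod_\nu(1+\gamma R_\nu\psi_\nu)$. The function $f$ has width $v$ and ignores the datum at $\omega$. Hence $\mathbb E_0f\psi_H=0$ unless $H$ has width at most $v$ and $\omega\notin H$. Summing over such $H$,

$$\mathbb E_1fR_\omega=\sum_H\gamma^{|H|}\mu(H\cup\{\omega\})\,\mathbb E_0f\psi_H.$$

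The Cauchy–Schwarz and Bessel inequalities give

$$(\mathbb E_1fR_\omega)^2\le\mathbb E_0f^2\cdot\sum_{\substack{H\ni\omega\\ \text{width}(H)\le v+1}}w^{|H|-1}\mu(H)^2.\tag{7}$$

*Step 3: bounding the sum.* Since $\Lambda\ge Nd^\eta$ and $N^3\ge\rho v^{K-1}$,

$$w\Delta\le(k+1)d^{-2\eta}+e2^{K-1}d^{-\eta}\le1.$$

Consider nonempty sets $H\subseteq G_\ell$ of width $u\le v+1$. Each lies in one of at most $d^{Ku}$ boxes with sides at most $u$. By Lemma 4, the sum of $w^{|H|}$ within one box is at most $(1+w)^{K\Delta u}\le e^{Ku}$. The same bound holds for the sum of $w^{|H|-1}$ over sets containing $\omega$. After multiplying by $\mu(H)^2$ and summing over boxes and $u$, Lemma 3 bounds either sum by

$$\sum_{u\ge1}\big(d^Ke^K\cdot4d^{-4K-2}\big)^u\le d^{-3K}.$$

For a general $H$, independence of the $x^{(\ell)}$ gives $\mu(H)=\prod_\ell\mu(H\cap G_\ell)$. So the sum in (7) is at most $d^{-3K}(1+d^{-3K})^\Lambda\le2d^{-3K}$, using $\Lambda\le d^K$.

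*Step 4: conclusion.* By (7) and Step 3, $2\gamma|\mathbb E_1fR_\omega|\le\mathbb E_0f^2+2\gamma^2d^{-3K}$. Therefore

$$\mathbb E_1(f-\gamma R_\omega)^2+\mathbb E_0f^2\ge\gamma^2\big(\mathbb ER_\omega^2-2d^{-3K}\big)\ge c\gamma^2d^{-\eta(K+1)}.$$

Apply (6) and average over $\omega$. Since $\Lambda\le4r_0d^{\eta(K-1)}(1+\rho v^{K-1})^{1/3}$, the worst-case risk is at least

$$c\,d^{-\eta(3K-1)}(1+\rho v^{K-1})^{-2/3}.$$

This exceeds the left side of (5) for large $d$, because $\eta(3K-1)<\epsilon$. □

**Example 1.** Take a fully observed matrix and a fixed $r$ satisfying A.1. Setting $v=d$ shows that the unrestricted minimax risk is $d^{-2/3}$, up to a factor $d^\epsilon$. An estimator that comes within a factor $d^\epsilon$ of the minimax risk must have width at least $d^{1-4\epsilon}$.

**Example 2.** Take a fully observed tensor of order $K$ and a fixed $r$ satisfying A.1. Exhaustive classification has risk at most $d^{-2(K-1)/3+o(1)}$. Every polynomial estimator of degree $d^{o(1)}$ has worst-case risk at least $d^{-\epsilon-o(1)}$.

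**Remark 3.** Low-degree polynomials are a standard model of efficient estimation, and Step 2 uses the usual expansion; see [8, 9]. The strongest earlier obstruction we know for matrices in $\mathcal P_r$ comes from block models. Luo and Gao [10] obtain a low-degree barrier near $d^{-1/2}$ for $\sqrt d$ communities, and the level sets of a planted partition have sign rank at most $3$. That barrier leaves room for an exponent independent of $r$. Theorem 0.1 shows that, at width $d^{o(1)}$, the exponent is $O(\log\log r/\log r)$ as $r\to\infty$.

Width is a restriction on the form of an estimator. To treat all efficient estimators, we reduce from LWE [11], in the standard form with a short secret [12].

Let $L$ be the dimension and let $10L^2\le q\le L^{O(1)}$. Let $\chi$ be an efficiently samplable symmetric law on the integers in $[-L,L]$. A secret $s\sim\chi^L$ is drawn once. An LWE sample is a pair $(a,b)$, with $a$ uniform on $\mathbb Z_q^L$ and $b=\langle a,s\rangle+e\bmod q$, where $e\sim\chi$. The task is to distinguish such samples from uniform pairs. The *advantage* of a test is the difference between its two acceptance probabilities.

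The usual choice is a prime $q$ and $\chi(z)\propto e^{-z^2/4L}$. For this choice, all known algorithms with constant advantage take time $2^{\Omega(L)}$.

**Lemma 7.** *Fix $\eta\in(0,1)$ and take $k=\lceil3/\eta\rceil$ in Lemma 1. Let $d\ge(4L^2)^{1/\eta}$ be sufficiently large in terms of $\eta$, and now put*

$$\beta=4L^2,\qquad p=\lfloor\eta\log d/\log\beta\rfloor,\qquad D=\lceil L/p\rceil.$$

*There is a randomized map $a\mapsto x\in\mathbb R^D$, computable in time $\mathrm{poly}(d)$, with the following property. For each secret $s$ and an LWE sample $(a,b)$, the law of $(x,b)$ is within total variation distance $2d^{-3}$ of a law under which*

$$x\sim N(0,I_D),\qquad\mathbb E[\cos(2\pi b/q)\mid x]=\kappa(s)\,h\big(2\pi d^{2\eta}\langle x,\theta(s)\rangle\big).\tag{8}$$

*Here $\kappa(s)\in[1/2,1]$ and $\theta(s)\in\mathbb Z^D$ are efficiently computable from $s$, and $\|\theta(s)\|_2\le d^\eta$.*

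*Proof.* Split the $L$ coordinates into $D$ groups of size at most $p$. Index them by pairs $(g,j)$, with $g\in[D]$ and $0\le j<p$. Define

$$\theta(s)_g=\sum_j\beta^js_{g,j},\qquad\kappa(s)=\mathbb E\cos(2\pi e/q)\cdot\prod_{g,j}\Big(1-\frac{|s_{g,j}|}\beta\Big).$$

Then $\|\theta(s)\|_2\le L^2\beta^{p-1}\le d^\eta$. The two factors of $\kappa(s)$ are at least $4/5$ and $3/4$.

Write $\mathbf e(z)=\exp(2\pi\mathrm iz)$. Let $F(z)=\sum_{|\nu|<\beta}(1-|\nu|/\beta)\mathbf e(\nu z)$ be the Fejér kernel, which takes values in $[0,\beta]$. For $\xi\in[0,1)^D$, put

$$W(a,\xi)=\prod_{g,j}F(a_{g,j}/q-\beta^j\xi_g).$$

Integers $|\nu_j|<\beta$ satisfy $\sum_j\nu_j\beta^j=0$ only if they all vanish. Hence $W(a,\cdot)$ is a probability density. Since $\beta+L\le q$, orthogonality of the characters of $\mathbb Z_q$ gives

$$q^{-L}\sum_aW(a,\xi)\,\mathbf e(\langle a,s\rangle/q)=\prod_{g,j}\Big(1-\frac{|s_{g,j}|}\beta\Big)\,\mathbf e(\langle\xi,\theta(s)\rangle).\tag{9}$$

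The map has three steps.

1. Draw $\xi$ from the density $W(a,\cdot)$. Its coordinates are independent, with densities at most $\beta^p\le d^\eta$, so rejection sampling is efficient.
2. Independently draw $T=d^{2\eta}|t|$, with $t$ as in Lemma 1.
3. Draw $x$ from $N(0,I_D)$ conditioned on $Tx\equiv\xi\pmod1$. That is, $x_g=(\xi_g+n_g)/T$, where $n_g\in\mathbb Z$ has probability proportional to $\exp\{-(\xi_g+n_g)^2/2T^2\}$.

By (9) with $s=0$, the vector $\xi$ is uniform, and the law of $a$ given $\xi$ is $q^{-L}W(\cdot,\xi)$.

Compare this with an ideal experiment. There, $x\sim N(0,I_D)$ and $T$ are independent, $\xi=Tx\bmod1$, $a$ is drawn from $q^{-L}W(\cdot,\xi)$, and $b=\langle a,s\rangle+e$. The conditional law of $(x,a,b)$ given $(T,\xi)$ is the same in both experiments.

In the ideal experiment, the coordinates of $\xi$ given $T$ are independent, with density $\sum_{\nu\in\mathbb Z}\exp\{-(2\pi\nu T)^2/2\}\mathbf e(\nu\xi_g)$. For $T\ge1$, this is within total variation distance $e^{-T^2}$ of the uniform density. So the two experiments are at distance at most

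$$\mathbb P(T<d^\eta)+D\exp(-d^{2\eta})\le2d^{-3}.$$

Finally, in the ideal experiment, (9) and the integrality of $\theta(s)$ give

$$\mathbb E[\mathbf e(b/q)\mid x,T]=\kappa(s)\,\mathbf e(T\langle x,\theta(s)\rangle).$$

Taking real parts and averaging over $T$ proves (8). □

**Theorem 0.2.** *Let $K=2$, fix $\epsilon\in(0,1)$, and let $d$ be sufficiently large in terms of $\epsilon$. Assume that*

- *A.3 The multiset of observed entries can be sampled in time $\mathrm{poly}(d)$ and is independent of $\Theta$. Each observation gives an independent binary label. With probability at least $1/2$, a uniformly random column contains no entry observed twice.*
- *A.4 $\ d\ge(4L^2)^{8/\epsilon}$ and $r\ge\Big(2+\dfrac{16L\log(4L^2)}{\epsilon\log d}\Big)^{50/\epsilon}$.*
- *A.5 An estimator runs in time $\mathcal T$ and has risk at most $d^{-\epsilon}$ for every $\Theta\in\mathcal P_r$ that has entries in $[1/4,3/4]$ and satisfies*

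$$d^{-2}\,\#\{(i,j):|\Theta_{ij}-\pi|\le\tau\}\le100\,\tau\qquad\text{for all }\pi\text{ and all }\tau\ge(\log d)/d.\tag{10}$$

*Then LWE in dimension $L$ can be distinguished from uniform with advantage at least $d^{-1/2}$, using $d$ samples and time $\mathcal T+\mathrm{poly}(d)$.*

**Remark 4.** Assumption A.3 holds under A.2. It also holds for $n\le d^{3/2}$ entries drawn uniformly with replacement, since a column then contains at most $\binom n2d^{-3}\le1/2$ repeated pairs on average. Condition (10) is the margin behavior of Example 2 in [1], at every level and down to resolution $(\log d)/d$. So imposing this margin condition does not remove the difficulty.

*Proof.* Take $\eta=\epsilon/8$ in Lemma 7, and clip the estimator to $[0,1]$. Given samples $(a_i,b_i)_{i\le d}$, use the lemma to obtain $x_1,\dots,x_d$.

Draw a uniform entry $(I,J)$ and independent offsets $u_1,\dots,u_d$, uniform on $[3/8,5/8]$. For $j\ne J$, draw $s_j\sim\chi^L$. In the LWE case, let $s_J$ denote the unknown secret. Put

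$$\Theta_{ij}=u_j+\frac{\kappa(s_j)}8\,h\big(2\pi d^{2\eta}\langle x_i,\theta(s_j)\rangle\big).\tag{11}$$

The test proceeds as follows.

1. Draw the observed entries. If column $J$ contains a repeated entry, accept with probability $1/2$ and stop.
2. Generate the labels outside column $J$ from (11).
3. For an observed entry $(i,J)$ with $i\ne I$, generate a label with mean $u_J+\cos(2\pi b_i/q)/8$. If $(I,J)$ is observed, use a fair coin as its label.
4. Run the estimator, and accept with probability $\frac12+\frac12\operatorname{sign}(\hat\Theta_{IJ}-u_J)\cos(2\pi b_I/q)$.

If the samples are uniform, then $b_I$ is independent of $\hat\Theta_{IJ}$ and $u_J$. The acceptance probability is exactly $1/2$.

Suppose the samples come from LWE. At a cost of $2d^{-2}$, we may assume that, given the secret, the pairs $(x_i,b_i)$ are independent and satisfy (8). Then $\Theta$ is independent of $(I,J)$. Conditionally on all $x_i,s_j,u_j$, the labels outside $(I,J)$ have exactly their law under $\Theta$.

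We check that A.5 applies. The entries of $\Theta$ lie in $[1/4,3/4]$. By Lemma 1(a), $\Theta_{ij}-\pi$ has the sign of a polynomial in $x_i$ of degree at most $2k$, with coefficients depending on $j$. The matrix of these polynomial values has rank at most $(D+1)^{2k}$, which is at most $r$ by A.4. So $\Theta\in\mathcal P_r$.

For (10), condition on all $x_i$ and $s_j$. The entries in one row are then independent, with densities at most $4$. Cover $[0,1]$ by at most $d$ consecutive intervals of length $(\log d)/d$. By Chernoff's inequality, a given row has more than $24\log d$ entries in a given interval with probability at most $2^{-24\log d}$. So, with probability at least $1-d^{-2}$, this happens for no row and no interval. On that event (10) holds, since $[\pi-\tau,\pi+\tau]$ meets at most $4\tau d/\log d$ intervals.

With correctly distributed labels, A.5 therefore gives $\mathbb E|\hat\Theta_{IJ}-\Theta_{IJ}|\le d^{-4\eta}+d^{-2}$. Replacing one label by a fair coin multiplies the probability of each data set by at most $2$. Let $\mathcal E$ be the event that the test passes step 1. Then, in the test,

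$$\mathbb E\,\mathbb 1_{\mathcal E}|\hat\Theta_{IJ}-\Theta_{IJ}|\le2(d^{-4\eta}+d^{-2}).$$

On the other hand, A.3 and Lemma 1(c) give

$$\mathbb E\,\mathbb 1_{\mathcal E}|\Theta_{IJ}-u_J|\ge cd^{-3\eta}.$$

Given $(I,J)$ and all $x_i,s_j,u_j$, the variable $b_I$ is independent of the estimator's input. By (8), $\cos(2\pi b_I/q)$ has conditional mean $8(\Theta_{IJ}-u_J)$. Also

$$\operatorname{sign}(\hat\Theta_{IJ}-u_J)(\Theta_{IJ}-u_J)\ge|\Theta_{IJ}-u_J|-2|\hat\Theta_{IJ}-\Theta_{IJ}|.$$

Hence the advantage is at least $4cd^{-3\eta}-16d^{-4\eta}-18d^{-2}$.

The estimator sees only discrete data, and the label probabilities are Lipschitz in $x_i$ and $u_j$ with constants $\mathrm{poly}(d)$. So truncating the samplers and working with $O(\log d)$ bits changes the advantage by at most $d^{-2}$. Since $3\eta<1/2$, the advantage exceeds $d^{-1/2}$ for large $d$. □

**Corollary 1.** *Let $K=2$, assume A.3, and fix $\epsilon\in(0,1)$. In each of the following cases, no polynomial-time estimator has risk at most $d^{-\epsilon}$ over $\mathcal P_r$ for all large $d$, even when (10) is imposed.*

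*(a) No test running in time $\mathrm{poly}(L)$ has advantage $1/\mathrm{poly}(L)$ against LWE, and $r=\lceil d^\zeta\rceil$ for some fixed $\zeta>0$.*

*(b) No test running in time $2^{o(L)}$ has advantage $2^{-o(L)}$ against LWE, and $r=\lceil(\log\log d)^{101/\epsilon}\rceil$.*

*In particular, under the hardness assumption in (a), no polynomial-time estimator satisfies a bound $\mathrm{Risk}\le Cr^Cd^{-c}$ for all $r$ and $d$, with fixed $c,C>0$.*

*Proof.* For (a), take $d=L^A$ with $A$ a large constant. The rank required in A.4 is $O(L^{50/\epsilon})\le d^\zeta$.

For (b), take $d=\lceil\exp(L/\log L)\rceil$. Then $\log\log d\sim\log L$, and the required rank is $O((\log L)^{100/\epsilon})$.

In both cases, Theorem 0.2 would give a forbidden test. For the last claim, apply (a) with $\zeta=c/(2C)$ and any $\epsilon<\min(c/2,1)$. □

**Remark 5.** Lemma 7 builds on three known ideas. Trading dimension for modulus is due to Brakerski et al. [13]; the Fejér kernel makes that step exact here. Lifting uniform samples to Gaussian ones follows Gupte, Vafa and Vaikuntanathan [14]. Averaging over periods to remove most oscillations appears in the hardness proof for Massart noise [15], where the design depends on the secret.

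Periodic regression functions are known to be hard under Gaussian designs [16], but their level sets have many components. The Gamma mixture gives level sets of bounded degree under a design that does not depend on the secret. This is what lets the columns of (11) share their row features. LWE has also been used for noisy completion of low-rank tensors of growing order [17]. Theorem 0.2 applies to matrices with every entry observed.

**Remark 6.** The results have three limits. The lower bound at constant rank concerns estimators of restricted width. The lower bound for all efficient estimators is conditional, concerns matrices, and needs a rank that grows with $d$. Both use binary labels with few repetitions, and neither covers noiseless data, additive Gaussian noise, or classes with a bound on the ratio of the norm of $\boldsymbol B$ to its margin.
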